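# Replacing Source Labels by Unlabeled Domains in Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source domain adaptation often assumes that each class changes across domains within a low-dimensional family, and learns these families from labeled sources. Ng et al. (2025) apply this principle after splitting the label's Markov blanket into parents, children, and spouses. We ask whether, given this split, the sources still need labels. We show that unlabeled domains can replace the labels, and we determine how many are required. Suppose that each of $C$ classes moves in an unknown $q$-dimensional affine family, and that the class probabilities span $r\ge2$ dimensions as the parents vary. Generically, more than $(C-1)(q+1)^2/((r-1)q)$ unlabeled domains identify every domain's label posterior up to one renaming of the classes. When the classes overlap, fewer do not. For $r=C$, the exact number is $q+3$, and an eigenvector computation recovers the classes. We also obtain the threshold with one labeled source and a guarantee for nonlinear families.

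## 1 Introduction

Unsupervised domain adaptation seeks the label posterior in a target domain where only features are observed. This requires an assumption linking the target to the sources. A common one is that each class-conditional distribution has only $q$ changing parameters (Zhang et al., 2015; Stojanov et al., 2019). Labeled sources reveal the family in which each class moves, and the target is matched against these families. Even for affine families, this takes $q+1$ labeled sources.

Ng et al. (2025) carry this argument into a latent space. They separate the label's parents $Z_{\rm pa}$, children $Z_{\rm ch}$, and spouses $Z_{\rm sps}$. Only the children's mechanism must have low-dimensional changes, while $P(Y\mid Z_{\rm pa})$ may change freely. In their adaptation theorem, the parents are variables to condition on.

The parents also carry information about the classes. Varying them changes the class proportions but not the class-conditionals, so an unlabeled domain reveals a subspace of mixtures. One such subspace does not determine the classes. Several of them, however, must all be compatible with the same low-dimensional families. This raises a question: *how many unlabeled domains can do the work of the source labels?*

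In this work, we establish the threshold for every number of classes, every dimension of change, and every degree of dependence on the parents. A single binary parent suffices, given enough domains. With sufficiently informative parents, the labels of all but one of the $q+1$ sources are redundant. One additional unlabeled domain then replaces the last labeled source, except for naming the classes.

## 2 Related Works

### 2.1 Domain Adaptation

Zhang et al. (2015) model each target class-conditional as a linear mixture of the source class-conditionals. Stojanov et al. (2019) allow low-dimensional nonlinear changes, and Ng et al. (2025, Theorem 3) add parents and spouses. These guarantees all obtain the class families from labeled data. We identify the families themselves without labels.

### 2.2 Identification of Latent Classes

A separate line of work recovers classes from unlabeled mixtures that share their components. It relies on irreducibility (Katz-Samuels et al., 2019), anchor regions (Roberts et al., 2022), or independence within components (Kanamori et al., 2026). Three conditionally independent views also suffice (Allman et al., 2009). We use none of these conditions, and our components differ across domains.

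The closest model is that of Henry et al. (2014), in which a covariate affects only the mixture weights. This is a single domain of our model with $r=C$. They show that it is only partially identified, with $C(C-1)$ free parameters. Our results show when low-dimensional changes remove this ambiguity.

Two of our tools have earlier sources. Comparing tangent spaces at competing decompositions is standard for tensors (Chiantini & Ottaviani, 2012). Our eigenvector formula is a version of the cross-ratio of four subspaces (Gelfand & Ponomarev, 1972), and Hu & Shum (2012) use a similar product of four operators for dynamic models. The new step in our main proof is an induction that deletes one class at a time and reaches the parameter-counting bound.

## 3 A Generative Model with Low-Dimensional Changes

There are $M$ unlabeled domains $u=1,\dots,M$, one of which is the target. There are also $L\in\{0,1\}$ labeled domains, with index $u=0$ if $L=1$. The label takes $C\ge2$ values. We assume the factorization used by Ng et al. (2025):

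$$P^{(u)}(z_{\rm ch},Y=c\mid z_{\rm pa},z_{\rm sps})=\pi_c^u(z_{\rm pa})\,f_c^u(z_{\rm ch}\mid z_{\rm sps}).\tag{1}$$

Normalizing the right side over $c$ gives the label posterior. All densities, including that of $(Z_{\rm pa},Z_{\rm sps})$, are positive and continuous. Discrete variables are allowed.

As in their Theorem 3, we take the three blocks as given, up to an invertible transformation of each. Our results concern the labels needed once the blocks are available. They apply directly when the parents are recorded covariates.

Fix $q\ge1$, and suppose throughout that $M+L\ge q+1$.

**Assumption 1 (Affine changes).** For each class $c$, there are unknown functions $f_{c,0},\dots,f_{c,q}$ and unknown parameters $\alpha_c^u\in\mathbb R^q$ such that
$$f_c^u=f_{c,0}+\sum_{i=1}^q\alpha^u_{c,i}f_{c,i}.$$
Here $f_{c,0}$ integrates to one over $z_{\rm ch}$, and the other functions integrate to zero.

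**Assumption 2 (Linear independence).** The $C(q+1)$ functions $f_{c,i}$ are linearly independent.

These are the affine case of Assumptions 4 and 5 of Ng et al. (2025). We take the latter in the form their proof uses, where the two coefficients may sum to zero. The functions $f_{c,i}$ need not have any parametric form.

**Assumption 3 (Parent rank).** In each unlabeled domain, the vectors $(\pi_1^u(z_{\rm pa}),\dots,\pi_C^u(z_{\rm pa}))$ span a subspace $R_u\subseteq\mathbb R^C$ of dimension $r$.

A label without parents has $r=1$. One relevant binary parent gives $r=2$, and continuous parents typically give $r=C$.

The last assumption is used only for impossibility results. It prevents positivity alone from determining the classes.

**Assumption 4 (Overlap).** The functions $\pi_c^u$ are bounded away from zero, and all ratios $f_c^u/f_j^w$ are bounded.

An *explanation* is any collection $(\hat\pi,\hat f)$ of the form (1) that reproduces the observed distributions and satisfies $\dim\operatorname{span}_u\hat f_c^u\le q+1$ for every $c$. It need not satisfy Assumptions 2–4. The model is *identifiable* if every explanation equals the truth up to one permutation of the classes, common to all domains. When $L=1$, this permutation is necessarily the identity.

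A statement holds *generically* if it holds whenever $((\alpha_c^u),(R_u))$ avoids a nowhere dense set of measure zero. Our exceptional sets depend only on $C,q,r,M,L$.

## 4 Identifiability Theory

Section 4.1 gives the threshold on the number of domains. Section 4.2 replaces genericity by an exact condition when $r=C$. Section 4.3 treats nonlinear families.

### 4.1 Identifiability from Finitely Many Unlabeled Domains

Let $V_c=\operatorname{span}(f_{c,0},\dots,f_{c,q})$ and $V=\bigoplus_cV_c$. An unlabeled domain reveals the $r$-dimensional space

$$W_u=\operatorname{span}_{z_{\rm pa}}P^{(u)}(\,\cdot\mid z_{\rm pa},\cdot\,)=\Big\{\sum_ct_cf_c^u:t\in R_u\Big\}.\tag{2}$$

This space projects onto a single line in each $V_c$. The task is to recover the decomposition of $V$ from this property.

**Theorem 1 (Threshold for identifiability).** *Suppose that Assumptions 1–3 hold, and let*
$$M^*=\frac{(C-1)(q+1)(q+1-L)}{(r-1)\,q},$$
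*with $M^*=\infty$ if $r=1$. The following statements hold generically.*

*(a) If $M>M^*$, the model is identifiable.*

*(b) If $M=M^*$, there are finitely many explanations.*

*(c) If $M<M^*$ and Assumption 4 holds, the explanations give a continuum of different posteriors in each unlabeled domain.*

The proof is given in Appendix A. Counting parameters suggests the value $M^*$. It does not exclude dependent constraints or additional isolated solutions, and part (a) rules out both obstacles to uniqueness.

For example, take ten classes, $q=2$, and no labels. With one binary parent, 41 domains suffice and 40 do not. With $r=10$, five suffice and four do not. Without parents, no number suffices.

### 4.2 Exact Identifiability with Parents of Full Rank

Say that the domains are in *general position* if, for each $c$, any $q+1$ of the points $\alpha_c^u$ are affinely independent. For $M=q+3$, we can then write
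$$f_c^1=\sum_{u=3}^Ma_c^uf_c^u,\qquad f_c^2=\sum_{u=3}^Mb_c^uf_c^u$$
with unique, nonzero weights. Define the *cross-ratio vector* of class $c$ by
$$\chi_c=\left(\frac{b_c^u\,a_c^3}{a_c^u\,b_c^3}\right)_{u=4}^M\in\mathbb R^q.$$

**Theorem 2 (Exact criterion).** *Suppose that Assumptions 1–3 hold with $r=C$, and that the domains are in general position.*

*(a) If $L=1$ and $M=q+1$, the model is identifiable.*

*(b) If $L=0$ and $M=q+3$, the model is identifiable whenever $\chi_1,\dots,\chi_C$ are distinct. Under Assumption 4, this condition is also necessary.*

The proof is given in Appendix B. By Theorem 1(c), neither number of domains can be lowered. Part (b) also shows that the classes must change differently: classes with identical parameters $\alpha_c^u$ have identical cross-ratios.

The smallest case is classical geometry. For $C=2$ and $q=1$, each $W_u$ is a line in projective three-space, and each class is a line meeting all of them. Three skew lines have infinitely many transversals, while four general lines have two. Those two transversals are the classes.

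### 4.3 Identifiability under Nonlinear Changes

For unrestricted nonlinear families, finitely many domains impose no dimension constraint, since a curve can pass through any finite set. We therefore index unlabeled domains by $\theta$ in a connected open set $\Theta\subseteq\mathbb R^p$.

For both the truth and its explanations, replace the affine constraint by $f_c^\theta=F_c(\alpha_c(\theta))$. Here $\alpha_c:\Theta\to\mathbb R^q$ is smooth, $F_c$ is an unknown map into conditional densities, and $f_c^\theta$ is pointwise continuous in $\theta$.

**Theorem 3 (Nonlinear families).** *Suppose that $r=C$ in every domain, that the true maps $F_c$ are injective, and that*
$$\sum_c\big[\beta_cF_c(a_c)-\beta_c'F_c(a'_c)\big]=0\quad\text{only if every bracket is zero}.\tag{3}$$
*If, for all $i\ne j$, the Jacobian of $(\alpha_i,\alpha_j)$ has rank greater than $q$ on a dense set, then the model is identifiable without labels.*

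The proof is given in Appendix C. Condition (3) is again the independence assumption of Ng et al. (2025). The rank condition prevents one class's change from determining another's.

## 5 Domain Adaptation Approach

Theorem 2(b) yields an explicit procedure for $q+3$ unlabeled distributions.

1. Compute the spaces $W_u$ in (2). They satisfy $V=W_3\oplus\dots\oplus W_M$.
2. For $u\ge3$, let $A_u:W_1\to W_u$ and $B_u:W_2\to W_u$ be the projections given by this direct sum.
3. Find the common eigenvectors of
$$H_u=A_u^{-1}B_uB_3^{-1}A_3,\qquad u=4,\dots,M.\tag{4}$$
Scaled to integrate to one, they are the densities $f_c^1$.
4. Obtain $f_c^u$ by normalizing $A_uf_c^1$, and $f_c^2$ by normalizing $B_3^{-1}f_c^3$.
5. Expand $P^{(u)}(\cdot\mid z_{\rm pa},\cdot)$ in the basis $(f_c^u)_c$. The coefficients are $\pi_c^u(z_{\rm pa})$, and (1) gives the posterior.

With one labeled source, no eigenvectors are needed. One splits $f_c^0$ along $V=W_1\oplus\dots\oplus W_{q+1}$ and normalizes the pieces.

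## 6 Conclusion

Once the label's parents are separated from its children and spouses, low-dimensional changes can identify the classes without source labels. We found the threshold on the number of domains for affine families, and gave an explicit solution for parents of full rank. When $M=M^*$ and $r<C$, we prove finiteness but leave uniqueness open. Our results concern population distributions and a given representation. Estimation rates and learning the representation without labels remain future work.

# Supplementary Material

## A Proof of Theorem 1

We first restate the problem in linear algebra and derive the theorem from Propositions 1 and 4. Proposition 1 computes the normal space of the model and splits it by class. Proposition 2 shows that no linear map links two of the pieces. Proposition 3 uses this to recover the classes from the normal space. Proposition 4 combines these steps by induction.

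**Configurations.** Put $d=q+1$ and fix a real vector space $V$ of dimension $Cd$. For $1\le r\le C$, a *configuration* $x$ of type $(C,r)$ consists of:

- a decomposition $V=\bigoplus_cV_c$ with $\dim V_c=d$ and projections $\Pi_c$;
- lines $\ell_c^u=\mathbb Rv_c^u\subseteq V_c$ for every domain $u$;
- for $u\ge1$, an $r$-dimensional subspace $W_u$ of $E_u=\bigoplus_c\ell_c^u$ with $\Pi_cW_u=\ell_c^u$ for all $c$.

Set $W_0=E_0$ if $L=1$, and write $W_u^c=W_u\cap\ker\Pi_c$.

The configurations form a smooth semialgebraic manifold $\mathcal X$ of dimension
$$C(C-1)d^2+(M+L)C(d-1)+Mr(C-r).$$
Let $\Phi(x)$ record $W_1,\dots,W_M$ and, if $L=1$, the labeled lines $\ell_1^0,\dots,\ell_C^0$. It takes values in a product of Grassmannians of dimension $Mr(Cd-r)+LC(Cd-1)$. This equals $\dim\mathcal X+Ce$, where
$$e=M(d-1)(r-1)-(C-1)d(d-L).$$
For $C\ge2$, the sign of $e$ is that of $M-M^*$.

**Genericity.** On $\mathcal X$, generic means outside a nowhere dense semialgebraic set. All properties considered are invariant under $GL(V)$. We may therefore fix the decomposition and use the vectors $v_c^u$ and bases of the $R_u$ as parameters. This gives genericity in the sense of Section 3.

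Every rank used below is that of a matrix depending rationally on these parameters, so it has a single generic value. That value is unchanged by permuting the classes or the unlabeled domains. We refer to this as *symmetry*.

We use three standard facts (van den Dries, 1998, Chapters 4, 6, and 7):

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a manifold is $C^1$ on a dense open subset.
- The values at which a semialgebraic map has infinite fibers form a set of smaller dimension than its domain.

**Lemma 1.** *A generic configuration has the following properties.*

*(i) For each $c$, any $d$ of the vectors $v_c^u$ form a basis of $V_c$.*

*(ii) For every set $J$ of labeled lines, $J$ and $W_1,\dots,W_M$ together span a space of dimension $\min(|J|+Mr,\,Cd)$.*

*(iii) If $r\ge2$, the hyperplanes $W_u^1,\dots,W_u^C$ of $W_u$ are distinct. Deleting class $c$ and replacing each $W_u$ by $W_u^c$ gives a generic configuration of type $(C-1,r-1)$ on $\ker\Pi_c$.*

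*Proof.* Statement (i) and the distinctness in (iii) exclude proper algebraic subsets. The map $R_u\mapsto R_u\cap\{t_c=0\}$ is a submersion, which gives the rest of (iii).

For (ii), it suffices to attain the stated rank for one choice of the $R_u$, even a degenerate one. Order the classes with those of $J$ first. Deal them out cyclically, first to $J$ and then $r$ at a time to the unlabeled domains. Let $R_u$ be the coordinate subspace of the classes dealt to $u$. Class $c$ goes to $n_c$ distinct domains, and the numbers $n_c$ differ by at most one. By (i), the rank is $\sum_c\min(n_c,d)=\min(|J|+Mr,Cd)$. ∎

**Lemma 2.** *Let $x$ be the true configuration, with $v_c^u=f_c^u$, and suppose that Lemma 1(i) holds.*

*(i) If $\sum_uW_u=V$, every explanation gives a configuration in the fiber $\Phi^{-1}(\Phi(x))$, and is determined by it.*

*(ii) Under Assumption 4, every configuration in this fiber that is sufficiently close to $x$ comes from an explanation.*

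*Proof.* (i) Let $\hat V_c=\operatorname{span}_u\hat f_c^u$. Each $W_u$ lies in $\sum_c\hat V_c$, which has dimension at most $Cd$. Thus $V=\bigoplus_c\hat V_c$ and $\dim\hat V_c=d$. Since $\hat\pi_c^u>0$, we have $\hat\Pi_cW_u=\mathbb R\hat f_c^u$. Each line contains only one density, and the weights $\hat\pi_c^u$ are then determined by linear independence.

(ii) Integration over $z_{\rm ch}$ defines a linear functional $m$ on $V$. Let $\hat f_c^u$ be the point of the new line with $m=1$, and set
$$\hat\pi_c^u(z_{\rm pa})=m\big(\hat\Pi_cP^{(u)}(\cdot\mid z_{\rm pa},\cdot)\big).$$
These weights sum to one, and $(\hat\pi,\hat f)$ reproduces the observations. By Assumption 4, every function in $V$ is bounded in absolute value by a multiple of $f_c^u$. Since $V$ is finite-dimensional, $\hat f_c^u/f_c^u\to1$ and $\hat\pi_c^u\to\pi_c^u$ uniformly as the configuration tends to $x$. Both are therefore positive near $x$. ∎

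**Proof of Theorem 1.** If $e\ge0$, then $M(r-1)\ge(C-1)(d-L)$. Hence $M\ge d-L$ and $LC+Mr\ge Cd$. By Lemma 1(ii), $\sum_uW_u=V$, so Lemma 2(i) applies. Part (a) now follows from Proposition 4.

If $e=0$, Propositions 1 and 4 show that $\Phi$ is generically a local diffeomorphism. The values with infinite fibers form a set of dimension less than $\dim\mathcal X$. A generic $x$ is not mapped into this set, which proves (b).

If $e<0$, equation (6) gives $\ker d\Phi_x\ne0$. A nonzero vector in this kernel moves some line $\ell_c^u$ with $u\ge1$. Otherwise it would fix, to first order, all lines, the spaces $V_c$ that they span, and all $W_u$. By symmetry, such a vector exists for each $u\ge1$. The constant rank theorem gives a curve in the fiber along which that line moves. By Lemma 2(ii), we obtain a continuum of explanations with different $\hat f_c^u$. They have the same feature distribution in domain $u$, so their posteriors differ. This proves (c). ∎

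### A.1 Proof of Proposition 1

**Proposition 1 (Normal space).** *At any configuration $x$, the annihilator $\mathcal N$ of $\operatorname{Im}d\Phi_x$ is the space of linear maps $\xi=(\xi_u):V\to\bigoplus_uW_u$ satisfying*
$$\sum_u\xi_u=0,\qquad \Pi_c\xi_u\Pi_c=0\ \text{ for all }c,u,\qquad \xi_u(E_u)=0\ \text{ for }u\ge1.\tag{5}$$
*The identification of covectors with such maps depends only on $\Phi(x)$. Moreover, $\mathcal N=\bigoplus_cN_c$, where $N_c=\mathcal N\Pi_c$, and*
$$\dim\mathcal N=Ce+\dim\ker d\Phi_x.\tag{6}$$

*Proof.* A covector of a Grassmannian at $W$ is a linear map $\xi:V\to W$ vanishing on $W$. Its value on the velocity of $\exp(tA)W$ is $\operatorname{tr}(\xi A)$. For the labeled domain, we add the covectors at the $C$ independent lines to form $\xi_0$.

The tangent space of $\mathcal X$ is spanned by three kinds of motions:

1. Apply $\exp(tA)$ to the whole configuration, for arbitrary $A$.
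2. Apply it to the lines and subspace of one domain, for $A=\Pi_cA\Pi_c$.
3. Apply it to one $W_u$ with $u\ge1$, for $\operatorname{Im}A\subseteq E_u$.

Annihilating these motions gives the three conditions in (5), respectively. Conversely, those conditions ensure that $\xi$ represents a covector. They are preserved by $\xi\mapsto\xi\Pi_c$, which gives the direct sum. Equation (6) is the rank–nullity theorem. ∎

Explicitly, $\xi\in N_c$ if and only if $\xi=\xi\Pi_c$, $\xi_u(v_c^u)=0$ for $u\ge1$, and $\xi$ takes values in
$$\Lambda_c=\Big\{(w_u)\in\bigoplus_uW_u^c:\sum_uw_u=0\Big\}.$$

Now let $x$ be generic. The space $K_j=\{\lambda:\sum_u\lambda_uv_j^u=0\}$ has dimension $k=M+L-d$. By Lemma 1(i), each of its nonzero elements has at least $d+1$ nonzero entries. For $\xi\in N_c$, define the *component* $\xi^j:V_c\to K_j$ by
$$\Pi_j\xi_u(v)=\xi^j(v)_u\,v_j^u.$$
It satisfies $\xi^j(v_c^u)_u=0$ for $u\ge1$.

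**Lemma 3.** *No component $\xi^j$ has rank one. Consequently, no element of $N_c$ has rank one, and $\mathcal N\ne0$ implies $M>d$.*

*Proof.* Suppose that $\xi^j(v)=\psi(v)\lambda$ with $\lambda\ne0$. At least $d$ unlabeled domains have $\lambda_u\ne0$, and $\psi(v_c^u)=0$ for each of them. Thus $\psi=0$. A rank-one element of $N_c$ would have a rank-one component. Finally, a nonzero component has rank at least two, so $k\ge2$ and $M>d$. ∎

### A.2 Proof of Proposition 2

Let $e'$ be the value of $e$ for type $(C-1,r-1)$, with the same $d,M,L$.

**Proposition 2 (No maps between classes).** *Let $r\ge2$, and suppose that $\dim N_c=\max(e',0)$ for generic configurations of type $(C-1,r-1)$. At a generic configuration of type $(C,r)$, if $c\ne j$, $A=\Pi_cA\Pi_j$, and $N_cA\subseteq N_j$, then $N_cA=0$.*

*Proof.* Let $N_{c,j}=\{\xi\in N_c:\xi^j=0\}$. This is the space $N_c$ of the configuration with class $j$ deleted. Hence $N_{c,j}$ and $N_{j,c}$ both have dimension $\max(e',0)$.

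For $\xi\in N_c$, the map $\xi A\in N_j$ takes values in $\Lambda_c$, so it belongs to $N_{j,c}$. This proves the claim if $e'\le0$.

Suppose that $e'>0$, and put
$$\delta=e-e'=M(d-1)-d(d-L)=dk-M.$$
Since $e'\le(C-2)\delta$, we have $\delta>0$. This gives $M\ge d+2-L$, so $k\ge2$. By (6) and symmetry, $\dim N_c\ge e$. Therefore
$$\mathcal H=\{\xi^j:\xi\in N_c\}$$
has dimension at least $e-e'=\delta$. Every element of $\mathcal H$ vanishes on $\operatorname{Im}A$, because $\xi A$ takes values in $\Lambda_j$.

We claim that $\operatorname{rank}A\le1$. Otherwise, choose a two-dimensional subspace $U\subseteq\operatorname{Im}A$. Let $\bar v^u$ be the image of $v_c^u$ in $V_c/U$. Let $\kappa_u$ be the $u$-th coordinate functional on $K_j$, which is nonzero by Lemma 1(i).

The elements of $\mathcal H$ are maps $V_c/U\to K_j$ annihilated by the tensors $\bar v^u\otimes\kappa_u$ for $u=1,\dots,M$. If these tensors span $s$ dimensions, then
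$$dk-M\le(d-2)k-s,\qquad\text{that is,}\qquad s\le2d-2L-M.$$
The vectors $\bar v^u$ span $V_c/U$, so $s\ge d-2$. Together with $M\ge d+2-L$, this forces
$$L=0,\qquad M=d+2,\qquad s=d-2.$$

In this remaining case $k=2$, and $\delta=d-2>0$ gives $d\ge3$. Choose a basis $\{\bar v^u:u\in B\}$ of $V_c/U$. Four indices lie outside $B$, and at most two of the $v_c^u$ lie in $U$. We can thus choose $w\notin B$ with $\bar v^w\ne0$.

Since $s=d-2$, the tensor $\bar v^w\otimes\kappa_w$ is a combination of those indexed by $B$. Expanding $\bar v^w$ in the basis shows that $\kappa_w$ is proportional to $\kappa_u$ for some $u\in B$. Some nonzero element of $K_j$ then vanishes at both $u$ and $w$. It has at most $d$ nonzero entries, a contradiction.

Thus $\operatorname{rank}A\le1$, and Lemma 3 gives $\xi A=0$. ∎

### A.3 Proof of Proposition 3

**Proposition 3 (Recovery from the normal space).** *Let $r\ge2$, and let $x$ be a generic configuration with $\mathcal N\ne0$ that satisfies the conclusion of Proposition 2. Any configuration $\hat x$ with $\Phi(\hat x)=\Phi(x)$ and the same normal space is a relabeling of $x$.*

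*Proof.* Proposition 1, applied at $\hat x$, gives $\mathcal N\hat\Pi_i\subseteq\mathcal N$. For $j\ne c$, the map $A=\Pi_c\hat\Pi_i\Pi_j$ therefore satisfies $N_cA\subseteq N_j$, and hence $N_cA=0$. It follows that $N_c\hat\Pi_i\subseteq N_c$.

Let $G_c\subseteq V^*$ be spanned by the functionals $\mu\circ\xi$, where $\xi\in N_c$ and $\mu$ is a linear functional on $\bigoplus_uW_u$. Then
$$G_c=\bigoplus_iG_c\hat\Pi_i.\tag{7}$$
Every $\psi\in G_c$ satisfies $\psi=\psi\Pi_c$, and $N_c\ne0$ by symmetry. Thus $t=\dim G_c$ satisfies $1\le t\le d$.

For $u\ge1$, let $\varepsilon_u\in G_c^*$ be evaluation at $v_c^u$. These $M>d$ functionals span $G_c^*$. By symmetry, any $t$ of them form a basis. In particular, none is zero.

Suppose that $\psi\in G_c\hat\Pi_i$ and $\psi(v_c^u)\ne0$. The restriction of $\psi$ to $W_u$ has kernel $W_u^c$. It also vanishes on the hyperplane $W_u\cap\ker\hat\Pi_i$, so
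$$W_u^c=W_u\cap\ker\hat\Pi_i.\tag{8}$$
For each $u\ge1$ and each $c$, such an $i$ exists by (7). The $C$ hyperplanes $W_u^c$ are distinct, so for fixed $u$, equation (8) matches the indices $c$ and $i$ bijectively. Hence each $\varepsilon_u$ is nonzero on exactly one summand of (7).

If (7) had more than one nonzero summand, each would have dimension $t_i<t$. At most $t_i$ of the $\varepsilon_u$ could be supported on it, since any $t_i+1$ of them are independent. This would give $M\le t\le d$, contrary to Lemma 3. There is therefore one permutation $\sigma$ such that (8) holds with $i=\sigma(c)$ for all $u\ge1$.

Finally, $\Lambda_c\ne0$ because $N_c\ne0$. Lemma 1(ii), applied with class $c$ deleted, gives
$$L(C-1)+M(r-1)>(C-1)d.$$
The inequality is strict, so omitting one labeled line does not reduce the span. Thus $\ker\Pi_c$ is spanned by the spaces $W_u^c$ for $u\ge1$ and, if $L=1$, the lines $\ell_j^0$ with $j\notin\{c,\sigma(c)\}$. All of these lie in $\ker\hat\Pi_{\sigma(c)}$, so the two kernels are equal. We conclude that
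$$V_c=\bigcap_{j\ne c}\ker\Pi_j=\hat V_{\sigma(c)}.$$
The lines are the projections of the $W_u$, so they agree as well. ∎

### A.4 Proof of Proposition 4

**Proposition 4 (Generic fibers).** *At a generic configuration $x$, we have $\dim N_c=\max(e,0)$. If $e>0$, the fiber through $x$ contains only relabelings of $x$.*

*Proof.* We use induction on $r$, for all $C\ge r$. If $r=1$, then $W_u^c=0$ for $u\ge1$. Hence $\Lambda_c=0$ and $N_c=0$, while $e\le0$.

Let $r\ge2$. The induction hypothesis makes Proposition 2 available. If $\mathcal N=0$ generically, then $e\le0$ by (6), and we are done.

Otherwise, we claim that generic fibers contain only relabelings. If not, semialgebraic selection gives a $C^1$ map $y$ on a nonempty open subset of $\mathcal X$ such that $\Phi(y(x))=\Phi(x)$ and $y(x)$ is not a relabeling of $x$. Differentiating gives
$$\operatorname{Im}d\Phi_x\subseteq\operatorname{Im}d\Phi_{y(x)}.$$
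At a generic $x$, the rank of $d\Phi$ is maximal, so the two images are equal. The normal spaces are then equal, contradicting Proposition 3.

Generic fibers are thus finite. By the constant rank theorem, $d\Phi$ is generically injective. Equation (6) and symmetry give $\dim N_c=e>0$, which completes the induction. ∎

## B Proof of Theorem 2

Since $r=C$, each $W_u$ has basis $(f_c^u)_c$. By general position, $V$ is the direct sum of any $q+1$ of the spaces $W_u$.

For any explanation, Lemma 2(i) gives $V=\bigoplus_c\hat V_c$, and $(\hat f_c^u)_c$ is a basis of $W_u$. For fixed $c$, any $q+1$ of the $\hat f_c^u$ are independent, because they lie in independent spaces. They therefore form a basis of $\hat V_c$.

(a) Split $f_c^0=\hat f_c^0$ along $V=\bigoplus_{u=1}^{q+1}W_u$. Its component in $W_u$ is a nonzero multiple of $f_c^u$. By the preceding paragraph, it is also a multiple of $\hat f_c^u$. The two densities are equal, and so are the weights.

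(b) The projections of Section 5 satisfy $A_uf_c^1=a_c^uf_c^u$ and $B_uf_c^2=b_c^uf_c^u$. They are invertible, and $f_c^1$ is a common eigenvector of the maps (4), with eigenvalue vector $\chi_c$.

These maps depend only on the observations. For any explanation, $A_u\hat f_c^1$ and $B_u\hat f_c^2$ are multiples of $\hat f_c^u$, so $\hat f_c^1$ is also a common eigenvector. If the $\chi_c$ are distinct, the common eigenspaces are exactly the lines $\mathbb Rf_c^1$. The explanation thus agrees with the truth in domain 1 up to a permutation. The maps $A_u$ and $B_3^{-1}A_3$ carry the same permutation to every other domain.

Conversely, suppose that $\chi_1=\chi_2$. Define $S:V_1\to V_2$ by $Sf_1^u=(a_2^u/a_1^u)f_2^u$ for $u\ge3$. Then
$$Sf_1^1=f_2^1,\qquad Sf_1^2=\frac{b_1^3a_2^3}{a_1^3b_2^3}\,f_2^2.$$
Thus $Sf_1^u\in\mathbb Rf_2^u$ for every $u$. Applying $I+\epsilon S$ to $V_1$ and its lines gives a configuration with the same spaces $W_u$. For small $\epsilon\ne0$, Lemma 2(ii) turns it into an explanation that is not a relabeling. ∎

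## C Proof of Theorem 3

By (3), the densities $f_1^\theta,\dots,f_C^\theta$ are linearly independent. Since $r=C$, their span is observed. Any explanation therefore satisfies
$$\hat f_c^\theta=\sum_jT_{cj}(\theta)f_j^\theta$$
for an invertible matrix $T(\theta)$ whose rows sum to one. The matrix is continuous in $\theta$: locally, we can solve for it by evaluating at $C$ points where the true densities form an invertible matrix.

Suppose that row $c$ has two nonzero entries, in columns $i$ and $j$, at some point. This persists on an open set $O$. Shrink $O$ so that the Jacobian of $\hat\alpha_c$ has constant rank, which is at most $q$.

If $\theta,\theta'\in O$ and $\hat\alpha_c(\theta)=\hat\alpha_c(\theta')$, then $\hat f_c^\theta=\hat f_c^{\theta'}$. Condition (3) gives
$$T_{ci}(\theta)F_i(\alpha_i(\theta))=T_{ci}(\theta')F_i(\alpha_i(\theta')).$$
Integrating over $z_{\rm ch}$ shows that the two nonzero coefficients agree. Injectivity of $F_i$ gives $\alpha_i(\theta)=\alpha_i(\theta')$, and the same argument applies to $j$.

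Thus $(\alpha_i,\alpha_j)$ is constant on the level sets of $\hat\alpha_c$ in $O$. By the constant rank theorem, its Jacobian has rank at most $q$ throughout $O$, contrary to the hypothesis.

Every row of $T(\theta)$ therefore has exactly one nonzero entry, so $T(\theta)$ is a permutation matrix. It is constant because $\Theta$ is connected. Linear independence then identifies the weights with the same permutation. ∎
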